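\documentclass{article}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\code}{\mathsf{C}}
\newcommand{\Ext}{\mathrm{Ext}}

\begin{document}

\title{Nonstochastic Control with Two Coin Flips}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithms for controlling an unknown linear system under adversarial perturbations explore by injecting fresh random inputs for polynomially many rounds. We ask how much randomness is needed when the controls are bounded. The answer depends on neither the horizon nor the dimension. We give an efficient algorithm that flips $r$ coins in total and has regret $\tO(T^{2/3})$ with probability at least $1-2^{1-r}$. This is optimal up to one flip, since no algorithm has sublinear regret with probability above $1-2^{-r}$. An inefficient variant attains the latter probability exactly. The exploration has to use feedback: with probing signals fixed in advance, identification to the same accuracy takes $\Omega(\log T)$ random bits.
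\end{abstract}

\section{Introduction}
Nonstochastic control removes probability from the description of the environment. The state follows
\begin{equation}\label{e:lds}
x_{t+1}=Ax_t+Bu_t+w_t,
\end{equation}
an adversary selects the perturbations $w_t$ and the convex costs $c_t$, and the learner competes with the best linear controller in hindsight. If $(A,B)$ is known, the learner needs no probability either, as the algorithm of Agarwal et al.~\cite{agarwal} is deterministic.

If $(A,B)$ is unknown, randomness returns. Hazan, Kakade and Singh~\cite{hks} obtain regret of order $T^{2/3}$ by adding independent random signs to the controls for about $T^{2/3}$ rounds. Some randomness is unavoidable with bounded controls. An adversary who can predict $u_t$ can add $(B'-B)u_t$ to the perturbation, and the system then looks exactly like $(A,B')$.

\medskip
\noindent\fbox{\parbox{0.98\textwidth}{{\bf The randomness of nonstochastic control:} How many random bits does a learner with bounded controls need in order to attain low regret on an unknown linear system, against an oblivious adversary who knows its code?}}
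\medskip

One would expect the number to grow with $T$. A learner that flips ten coins is a list of $1024$ deterministic controllers. The adversary can simulate all of them and add a small multiple of each one's input to $w_t$. This biases all of their correlation estimates by a constant, however long they explore. Nevertheless, the controllers can be designed so that at most two of them are deceived.

\begin{theorem}[Informal Statement]
Let the controls be bounded by a large enough constant. For every $r\geq2$ there is an efficient algorithm that flips $r$ coins before the first round, is deterministic afterwards, and on every instance satisfies
\[
\regret=\tO(T^{2/3})\quad\text{with probability at least } 1-2^{1-r}.
\]
No algorithm with $r$ flips guarantees sublinear regret with probability above $1-2^{-r}$.
\end{theorem}

We also show that the probability $1-2^{-r}$ can be attained, even for $r=1$, at the price of efficiency and of a larger exponent. For expected regret, one random bit is worth a doubling of the actuator's range: with controls of norm at most $U$, the rate $\tO(T^{2/3})$ is attainable if and only if $2^rU\gtrsim T^{1/3}$, up to logarithmic factors.

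\subsection{Technical Outline}
We call the $N=2^r$ outcomes of the coins \emph{seeds}. Only one seed is ever run, but all of them would face the same perturbations. To bias seed $j$, the adversary must correlate the perturbations with the probing signal of seed $j$. That signal then becomes visible in the data of every other seed. We therefore let each seed probe with a codeword of a list-recoverable code. An attack on seed $j$ delivers its message to all the others.

The message describes a short experiment that seed $j$ ran earlier. Two experiments with the same perturbations and different inputs reveal the system to high accuracy, so a genuine message solves the problem for its recipients. The difficulty is that the adversary can also plant polynomially many forged messages.

Our main construction makes forgery useless. In the short experiment, each seed feeds its observations back through its own nilpotent $2\times2$ matrix. A message is a filter that is supposed to annihilate the perturbations of this experiment. We show that any filter which does so well enough, genuine or forged, gives an accurate least-squares estimate to all seeds but one. The seeds also nearly agree on how good each filter is. Each of them takes a weighted median of the resulting estimates. A deceived seed must then account for more than a third of the total weight, so there are at most two.

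\subsection{Related Work}
\paragraph{Control of unknown systems:} The result of~\cite{hks} has been extended to partial observation~\cite{ssh}, to data-driven representations~\cite{liu}, and to systems with no known stabilizing controller~\cite{chen}. The rate improves to $\sqrt T$ for strongly convex costs~\cite{simchowitz}. All of these algorithms inject independent random inputs for polynomially many rounds. The $\sqrt T$ bound of~\cite{cassel} for convex costs assumes Gaussian perturbations. We use the control phase of~\cite{hks} as it is, and we do not study whether the exponent $2/3$ can be lowered.

\paragraph{Identification under arbitrary noise:} Bounded deterministic experiments have a worst-case error that does not vanish with their length~\cite{tse}. Random inputs remove this floor~\cite{granichin,sbr,hks}. So do very large deterministic inputs, as in Chen and Hazan~\cite{chen}, from whom we take the idea of our initial pulse. At constant confidence the estimator of~\cite{hks} needs only a variance bound, so four-wise independence reduces its seed to $O(\log T)$ bits. Theorem~\ref{t:open} shows that no pseudorandom generator can reduce it to $o(\log T)$.

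\paragraph{Limited randomness:} Online algorithms whose number of random bits does not depend on the horizon are called \emph{barely random}~\cite{rws}. Cosson and Massouli\'e~\cite{cosson} construct them for metrical task systems, where each seed can compute what all the others do. In our problem that computation would require the unknown system. For adversarial channels, Ahlswede~\cite{ahlswede} and Langberg~\cite{langberg} reduce shared randomness to logarithmically many bits, the latter by list decoding. There the receiver decodes the sender's codeword, whereas our learner decodes codewords that it never played.

\paragraph{Tools:} Our code combines the Parvaresh--Vardy code~\cite{pv}, analyzed as in~\cite{guv}, with an extractor used as a code~\cite{tz}. The feedback matrices come from the classical ping-pong construction of free groups. Accepting a message at a level that varies slightly between recipients recalls unconditionally secure signatures~\cite{chaum}. The decoder of Section~\ref{s:one} is in the spirit of orienting a one-inclusion graph~\cite{hlw}.

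\section{Problem Definition}
We work in the setting of~\cite{hks}. An \emph{instance} consists of a system~\eqref{e:lds} with $x_t\in\reals^m$, $u_t\in\reals^n$ and $x_1=0$, together with its perturbations and costs. In round $t$ the learner sees $x_t$, chooses $u_t$, and then sees $c_t$. Throughout, $G,W,\kappa\geq1$ and $\gamma\in(0,1]$.

\begin{assumption}\label{a:first}
The instance is fixed before the learner's coins are flipped, and $\|w_t\|\leq W$. Each $c_t$ is convex, and for every $\rho\geq1$ its subgradients on $\{\|x\|,\|u\|\leq\rho\}$ have norm at most $G\rho$.
\end{assumption}

\begin{definition}[Strong Stability]
The class $\mathcal K$ consists of the matrices $K$ for which $A-BK=QLQ^{-1}$ for some $Q,L$ with $\|L\|\leq1-\gamma$ and $\|A\|,\|B\|,\|K\|,\|Q\|,\|Q^{-1}\|\leq\kappa$.
\end{definition}

\begin{assumption}\label{a:last}
The learner is given some $\KK\in\mathcal K$. With $A'=A-B\KK$, the matrix $\mathcal C=[B,A'B,\dots,(A')^{k-1}B]$ has full row rank and $\|(\mathcal C\mathcal C^\top)^{-1}\|\leq\kappa$.
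\end{assumption}

Writing $(x^K_t,u^K_t)$ for the trajectory of the policy $u_t=-Kx_t$ on the same instance, we set
\[
\regret=\sum_{t=1}^Tc_t(x_t,u_t)-\min_{K\in\mathcal K}\sum_{t=1}^Tc_t(x_t^K,u_t^K).
\]

\begin{definition}[Seeds and Amplitude]
An \emph{$N$-seed algorithm} is a list of $N$ deterministic controllers, one of which is selected uniformly at random. It has \emph{amplitude} $U$ if every seed satisfies $\|u_t\|\leq U$ in every round of every instance.
\end{definition}

The \emph{natural parameters} are $\kappa,\gamma^{-1},k,m,n,G,W$, and the learner knows them. The notation $\tO$ hides a polynomial in these and in $\log(NT)$, but no dependence on $U$. The algorithm of~\cite{hks} works with controls that are polynomial in the natural parameters. Running time counts operations on real numbers, including rounding and elementary functions.

\section{Preliminaries}
\subsection{Control from an Approximate Model}
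Let $R=\kappa^3W/\gamma$. The states and controls of every $K\in\mathcal K$ have norm at most $R$. We call $\tilde u_t=u_t+\KK x_t$ the \emph{offset}. Then
\begin{equation}\label{e:unroll}
x_{t+1}=x^{\KK}_{t+1}+\sum_{s\leq t}(A')^{t-s}B\tilde u_s,\qquad \|(A')^jB\|\leq\kappa^3(1-\gamma)^j.
\end{equation}
Hence offsets of norm at most $\rho$, where $\rho\geq1$, give
\begin{equation}\label{e:size}
\|x_t\|\leq2R\rho,\qquad\|u_t\|\leq3\kappa R\rho.
\end{equation}
The following statement is what Section~5 of~\cite{hks} proves about Phase~2 of their Algorithm~1.

\begin{theorem}[Approximately Known System; \cite{hks}]\label{t:hks}
There are a number $P\geq1$, polynomial in the natural parameters, and a deterministic polynomial-time controller with the following property. Suppose it is started in any round from a state of norm at most $2R$, with estimates satisfying $\|\hat A-A\|,\|\hat B-B\|\leq\eps'\leq1/P$. Then its states and controls have norm at most $P$, and its cost on the remaining rounds exceeds that of any $K\in\mathcal K$ by at most $\tO(\sqrt T+\eps'T)$.
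\end{theorem}

\subsection{The Probing Game}
We reduce identification to a problem without dynamics.

\begin{definition}
In the \emph{probing game} with precision $\xi\leq1$, a vector $\theta\in[-1,1]^p$ is unknown. In its $t$-th query, seed $i$ adaptively chooses $\eta^i_t\in[-1,1]$ and receives
\begin{equation}\label{e:game}
y^i_t=\eta^i_t\theta+e_t+\nu^i_t.
\end{equation}
The noise $e_t\in[-1,1]^p$ is arbitrary but common to all seeds. The residuals $\nu^i_t\in[-\xi,\xi]^p$ are arbitrary. Given $\eps\in(0,1]$, a vector $\theta'$ is \emph{accurate} if $\|\theta'-\theta\|_\infty\leq\eps$.
\end{definition}

To play this game on the system, let $p=(k+1)mn$ and let $\theta$ list the entries of $R^{-1}[B,A'B,\dots,(A')^kB]$. Put $\tau=k+1+\lceil\gamma^{-1}\log(T/\xi)\rceil$. A query $\eta$ takes $n$ periods of $\tau$ rounds each. In the first round of the $j$-th period, the offset is a pulse equal to $\eta$ times the $j$-th basis vector. All other offsets are zero. The answer consists of the $k+1$ states that follow each pulse, divided by $R$. Lemma~\ref{l:sim} verifies that it has the form~\eqref{e:game}.

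\subsection{Matrix Polynomials}
We compute with polynomials $X=\sum_{s=0}^dX_sz^s$ whose coefficients are real $2\times2$ matrices, modulo $z^{d+1}$. Such an $X$ is invertible when $X_0=I$. If in addition $\|X_s\|\leq1$ for all $s$, induction gives $\|(X^{-1})_s\|\leq2^s$. For $\lambda\geq1$ define, for matrix and scalar polynomials alike,
\[
\|X\|_\lambda=\Big(\sum_s\lambda^{2s}\|X_s\|_F^2\Big)^{1/2},\qquad |X|_\lambda=\sum_s\lambda^s\|X_s\|.
\]
The norm $|\cdot|_\lambda$ is submultiplicative. By Young's inequality, $\|XX'\|_\lambda$ is at most both $\|X\|_\lambda|X'|_\lambda$ and $|X|_\lambda\|X'\|_\lambda$. Scalar polynomials $f_j$ of total degree at most $d$ satisfy the reverse bound~\cite{mahler}
\begin{equation}\label{e:mahler}
\Big\|\prod_jf_j\Big\|_\lambda\geq2^{-d}\prod_j|f_j|_\lambda.
\end{equation}
Indeed, rescale to $\lambda=1$. The Mahler measure of $f$ is multiplicative, is at most the Euclidean norm of the coefficients, and is at least $2^{-\deg f}$ times their absolute sum.

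To a vector $\theta\in\reals^p$ we associate the scalar polynomial
\[
\theta(z)=\frac1{6p}\sum_{a=1}^p\theta_az^a.
\]
To seed $i\in[N]$ we associate $v_i=(\cos\frac{\pi i}N,\sin\frac{\pi i}N)^\top$, its rotation $v_i^\perp$ by a right angle, and $E_i=v_i(v_i^\perp)^\top$. Since $E_i^2=0$, for scalar polynomials $f,f'$ we have
\begin{equation}\label{e:nil}
(I+fE_i)(I+f'E_i)=I+(f+f')E_i.
\end{equation}
For $i\neq j$ we also have $|\langle v_j^\perp,v_i\rangle|\geq\sin(\pi/N)\geq2/N$.

\subsection{A List-Recoverable Code}
The next lemma is proved in Section~\ref{s:code}. The nearly linear dependence of $q$ on $n_0$ is what preserves the exponent $2/3$.

\begin{lemma}\label{l:code}
There is a constant $b_0$ such that for all integers $b\geq b_0$ and $1\leq n_0\leq2^b$ there is a map $\code:\{0,1\}^b\to[q]^M$, with $M\leq b^{O(1)}$ and with $q\leq n_0b^{O(1)}$ a power of two, that has these properties.
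\begin{enumerate}
\item Distinct strings have codewords that agree in at most $M/b$ positions.
\item Given sets $S_1,\dots,S_M\subseteq[q]$ of size at most $n_0$, at most $L=(bn_0)^{O(1)}$ strings $\mu$ satisfy $\code_\ell(\mu)\in S_\ell$ for $M/8$ or more positions $\ell$.
\end{enumerate}
Codewords, and the list in the second item, can be computed deterministically in time $(bn_0)^{O(1)}$.
\end{lemma}

\section{The Algorithm}
Algorithm~\ref{alg:main} explores and then commits. The seed enters only through Algorithm~\ref{alg:id}, which plays the probing game. For a large absolute constant $c_0$, the parameters of the latter are
\begin{equation}\label{e:par}
\begin{gathered}
D=\lceil c_0\log(2pN/\eps)\rceil,\qquad d=4pD,\qquad \Lambda=\text{the least power of two}\geq100pN^22^d/\eps,\\
\xi=\Lambda^{-3d},\qquad b=20d^2\log_2\Lambda,\qquad n_0=\lceil2304p/\eps^2\rceil.
\end{gathered}
\end{equation}
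A \emph{message} is a pair $\mu=(j,F)$. Here $j\in[N]$, and the \emph{filter} $F$ is a matrix polynomial with $F_0=I$ whose entries are multiples of $\xi$ in $[-2^d,2^d]$. In fixed-point notation a message fits in $b$ bits, and we ignore strings that do not represent one. Let $\code$ be the code of Lemma~\ref{l:code}, and let $\mathsf H\in\{\pm1\}^{q\times q}$ be the Walsh--Hadamard matrix. A \emph{weighted median} is a number such that the values at or above it, and the values at or below it, each carry at least half of the weight.

\begin{algorithm}[ht!]
\caption{Control with $N$ seeds.}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} seed $i\in[N]$, horizon $T$, amplitude $U$. Set $\eps=T^{-1/3}$ and $\rho=\min\{T^{1/3},U/(3\kappa R)\}$.
\STATE \textbf{\underline{Phase 0:} Coarse estimate.} Make the query $\eta=\rho$. Let $\bar\theta$ be the answer divided by $\rho$.
\STATE \textbf{\underline{Phase 1:} Identification.} Obtain $\hat\theta$ from Algorithm~\ref{alg:id}. Clip each $\hat\theta_a$ to $[\bar\theta_a-2/\rho,\bar\theta_a+2/\rho]$.
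\STATE Arrange $R\hat\theta$ as $[\hat B_0,\dots,\hat B_k]$. Let $C_0=[\hat B_0,\dots,\hat B_{k-1}]$ and $C_1=[\hat B_1,\dots,\hat B_k]$, and as in~\cite{hks} set
\[\hat B=\hat B_0,\qquad\hat A=C_1C_0^\dagger+\hat B\KK.\]
\STATE \textbf{\underline{Phase 2:} Control.} Run the controller of Theorem~\ref{t:hks} with $(\hat A,\hat B)$. If the state or the proposed control ever has norm above $P$, play $u_t=-\KK x_t$ from that round on.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht!]
\caption{Identification via feedback probing.}\label{alg:id}
\begin{algorithmic}
\STATE \textbf{Input:} seed $i\in[N]$, accuracy $\eps$.
\STATE \textbf{\underline{Step 1:} Form a message.} Set $Y^i_0=I$.
\FOR{$s=0,\dots,d-1$}
\STATE Query the four entries of $Y^i_sE_i$. Arrange the $a$-th coordinates of the answers in a $2\times2$ matrix $O_{s,a}$.
\STATE Set $Y^i_{s+1}=\frac1{6p}\sum_{a=1}^{\min(p,s+1)}O_{s+1-a,a}$.
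\ENDFOR
\STATE Let $F^i$ be $(Y^i)^{-1}$ with its entries rounded toward zero to multiples of $\xi$. Set $\mu_i=(i,F^i)$.
\STATE \textbf{\underline{Step 2:} Probe with its codeword.}
\FOR{each block $\ell=1,\dots,M$}
\STATE Query the $q$ entries of row $\code_\ell(\mu_i)$ of $\mathsf H$, receiving $y_1,\dots,y_q$.
\STATE Set $\alpha^i_{\ell,c}=\frac1q\sum_{t=1}^q\mathsf H_{c,t}\,y_t$ for every row $c\in[q]$.
\ENDFOR
\STATE \textbf{\underline{Step 3:} Vote.} The \emph{score} and the \emph{height} of a message $\mu=(j,F)$ are
\[
\sigma_i(\mu)=\frac1M\sum_{\ell=1}^M\min\Big\{1,\frac2\eps\big\|\alpha^i_{\ell,\code_\ell(\mu)}\big\|_\infty\Big\},\qquad h_i(\mu)=\frac{\log\|FY^i\|_{\Lambda^2}}{2p\log\Lambda}.
\]
\STATE Compute the list $\mathcal L_i=\{\mu\neq\mu_i:\sigma_i(\mu)\geq1/4\}$. Each $\mu=(j,F)\in\mathcal L_i$ casts a least-squares vote
\[
\hat\theta^i(\mu)\in\arg\min_{\theta'\in\reals^p}\big\|FY^i(I-\theta'(z)E_i)\big\|_\Lambda
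\]
with weight $\exp(-\phi_i(\mu)/10)$, where $\phi_i(\mu)=h_i(\mu)+4D(1/2-\sigma_i(\mu))_+$.
\STATE The message $\mu_i$ casts the \emph{own vote}, with weight $1$: the coordinatewise median of $\alpha^i_{\ell,\code_\ell(\mu_i)}$ over $\ell\in[M]$.
\STATE \textbf{Return} the coordinatewise weighted median of all votes.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:main}
Let $N\geq2$ and $U\geq U_0:=6\kappa^2RP$. Under Assumptions~\ref{a:first} and~\ref{a:last}, Algorithm~\ref{alg:main} has amplitude $U$ and runs in time polynomial in $T$, $\log N$ and the natural parameters. On every instance,
\begin{enumerate}
\item all seeds, with at most two exceptions, have $\regret=\tO(T^{2/3})$;
\item every seed has $\regret=\tO(T^{2/3}+T/U)$.
\end{enumerate}
In particular, the expected regret is $\tO\big(T^{2/3}+T/(NU)\big)$.
\end{theorem}

\section{Regret Analysis}
The analysis rests on Theorem~\ref{t:id} below, which says that Algorithm~\ref{alg:id} makes $\tO(\eps^{-2})$ queries and is accurate for all but two seeds.

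\begin{proof}[Proof of Theorem~\ref{t:main}]
The offsets have norm at most $\rho$, $1$ and $2\kappa P$ in Phases 0, 1 and 2 respectively. Each of these is at most $U/(3\kappa R)$, so~\eqref{e:size} gives the amplitude bound.

A round in which the learner's state and control have norm at most $\rho'\geq R$ contributes at most $3G\rho'^2$ to the regret. Phase~0 therefore contributes $\tO(\tau\rho^2)=\tO(\tau T^{2/3})$. By Lemma~\ref{l:sim}, its pulses add at most $R\xi$ to the norm of the state once the phase is over. Hence each later round contributes at most a polynomial in the natural parameters, whatever the estimates are. The same lemma shows that Phase~2 starts from a state of norm at most $2R$.

Let $\zeta=\|\hat\theta-\theta\|_\infty$ after clipping. If $5\kappa^3R\sqrt p\,\zeta\leq1/P$, then Lemma~\ref{l:ab} and Theorem~\ref{t:hks} apply. The switch to $\KK$ does not occur, and Phase~2 contributes $\tO(\sqrt T+\zeta T)$. Otherwise $1/\zeta$ is bounded by a polynomial in the natural parameters, and the per-round bound already gives $\tO(\zeta T)$. If Phase~1 makes $n_1$ queries, then in both cases
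\begin{equation}\label{e:regret}
\regret=\tO\big(\tau T^{2/3}+\tau n_1+\zeta T\big).
\end{equation}
If the horizon ends before Phase~2, the first two terms suffice.

By Lemma~\ref{l:sim}, $\|\bar\theta-\theta\|_\infty\leq2/\rho$. So clipping does not increase the error, and every seed has $\zeta\leq4/\rho$. By Theorem~\ref{t:id}, all but two seeds have $\zeta\leq T^{-1/3}$, while $\tau=\tO(1)$ and $n_1=\tO(T^{2/3})$. Substituting in~\eqref{e:regret} proves both claims. The running time follows from Theorems~\ref{t:hks} and~\ref{t:id}.
\end{proof}

\begin{lemma}[Simulation of the Game]\label{l:sim}
If all queries satisfy $|\eta|\leq T$, the pulses that are at least $\tau$ rounds old contribute at most $R\xi$ to the norm of the state, and the answers have the form~\eqref{e:game}.
\end{lemma}
\begin{proof}
By~\eqref{e:unroll}, those pulses contribute at most $T\kappa^3\sum_{j\geq\tau-1}(1-\gamma)^j\leq R\xi$. This gives the residual $\nu^i_t$. The current pulses give $\eta^i_t\theta$. What remains is made of entries of the states $x^\KK/R$. These lie in $[-1,1]$ and do not depend on the seed, because all seeds query on the same schedule.
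\end{proof}

\begin{lemma}[Recovery of the Matrices]\label{l:ab}
Let $\zeta'=R\sqrt p\,\|\hat\theta-\theta\|_\infty$. If $5\kappa^3\zeta'\leq1$, then $\|\hat A-A\|,\|\hat B-B\|\leq5\kappa^3\zeta'$.
\end{lemma}
\begin{proof}
Each of $\|\hat B-B\|$, $\|C_0-\mathcal C\|$ and $\|C_1-A'\mathcal C\|$ is at most $\zeta'$. Since $\sigma_{\min}(\mathcal C)\geq\kappa^{-1/2}$, the matrix $C_0$ has full row rank and $\|C_0^\dagger\|\leq2\sqrt\kappa$. Thus $C_1C_0^\dagger-A'=(C_1-A'C_0)C_0^\dagger$ has norm at most $2\sqrt\kappa(1+\kappa^2)\zeta'$. The term $\hat B\KK$ adds at most $\kappa\zeta'$.
\end{proof}

\section{System Identification via Feedback Probing}
\begin{theorem}[System Recovery]\label{t:id}
Let $N\geq2$ and $\eps\in(0,1]$. In the probing game with the precision $\xi$ of~\eqref{e:par}, the output of Algorithm~\ref{alg:id} is accurate for all but at most two seeds. The algorithm makes $\eps^{-2}\poly(p,\log(N/\eps))$ queries and runs in time $\poly(p,\eps^{-1},\log N)$. Moreover, $\log(1/\xi)=\poly(p,\log(N/\eps))$.
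\end{theorem}

\begin{proof}
From~\eqref{e:par}, $\log\Lambda=O(pD)$, $b=O(p^3D^3)$ and $n_0\leq\Lambda^2\leq2^b$. The number of queries is $4d+Mq$. The resource bounds now follow from Lemma~\ref{l:code} and Lemma~\ref{l:score}(3). Also $\log L=O(\log D+\log(2p/\eps))$ with an absolute constant. We fix $c_0$ so large that $b\geq b_0$ and $D\geq20\log(7L)$.

Lemmas~\ref{l:filter} and~\ref{l:score} provide a height $h(\mu)\geq0$ and a score $\sigma(\mu)$ that do not depend on the seed. Define
\[
\phi(\mu)=h(\mu)+4D(1/2-\sigma(\mu))_+,\qquad\omega(\mu)=e^{-\phi(\mu)/10}\leq1.
\]
By the first items of those lemmas, $|\phi_i(\mu)-\phi(\mu)|\leq2$ for $\mu\neq\mu_i$. So the weight of each $\mu\in\mathcal L_i$ is within a factor $e^{1/5}$ of $\omega(\mu)$.

Call $\mu$ \emph{heavy} if $\phi(\mu)\leq D/2$. We make three observations.
\begin{enumerate}
\item[(a)] \emph{A heavy message votes for every seed, and its vote is inaccurate for at most one.} It has $\sigma(\mu)\geq3/8$, so it lies in $\mathcal L_i$ unless it equals $\mu_i$. It has $h(\mu)\leq D$, so Lemma~\ref{l:filter}(2) applies. When $\mu=\mu_j$, that lemma leaves the own vote of seed $j$ as the only one that can be inaccurate.
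\item[(b)] \emph{If the own vote of seed $i$ is inaccurate, then $\mu_i$ is heavy and $1\leq e^{1/5}\omega(\mu_i)$.} In this case $\sigma(\mu_i)\geq1/2$ by Lemma~\ref{l:score}(2), and $h(\mu_i)\leq2$ by Lemma~\ref{l:filter}(1). Hence $\phi(\mu_i)\leq2$.
\item[(c)] \emph{The messages in $\mathcal L_i$ that are not heavy have total weight at most $1/5$.} Their weight is at most $Le^{1/5}e^{-D/20}\leq e^{1/5}/7$.
\end{enumerate}

Let $\Omega$ be the sum of $\omega(\mu)$ over heavy messages. Let $\Omega_i$ be the part of this sum due to messages whose vote for seed $i$ is inaccurate. By (a), $\sum_i\Omega_i\leq\Omega$. Let $\mathrm{bad}_i$ and $\mathrm{good}_i$ be the total weights that seed $i$ gives to inaccurate and accurate votes. The three observations, together with $\omega(\mu_i)\leq1$, yield
\[
\mathrm{bad}_i\leq e^{1/5}\Omega_i+\tfrac15,\qquad\mathrm{good}_i\geq e^{-1/5}(\Omega-\Omega_i).
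\]

Suppose the output of seed $i$ is inaccurate in some coordinate. By the definition of the median, $\mathrm{bad}_i\geq\mathrm{good}_i$. One of these two sums contains the own vote, so $\mathrm{bad}_i\geq1$. The first inequality above then gives $\frac45\mathrm{bad}_i\leq e^{1/5}\Omega_i$. Therefore $\Omega_i>0$ and
\[
\Omega-\Omega_i\leq\tfrac54e^{2/5}\,\Omega_i<2\Omega_i.
\]
So $\Omega_i>\Omega/3$, which can hold for at most two seeds.
\end{proof}

\subsection{Step 1: A Filter Misleads at Most One Seed}
The records $Y^i$ of the different seeds share a common factor.

\begin{lemma}\label{l:factor}
The queries of Step~1 lie in $[-1,1]$, and $\|Y^i_s\|\leq1$ for all $s$. There is a matrix polynomial $V$ with $V_0=I$, the same for all seeds, such that
\[
Y^i=VJ_i\,(I+\theta(z)E_i),\qquad F^iY^i=I+\Delta_i,
\]
where $|J_i-I|_1\leq d2^d\xi$ and $|J_i-I|_{\Lambda^2},\,|\Delta_i|_{\Lambda^2}\leq1/\Lambda$.
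\end{lemma}
\begin{proof}
If $\|Y^i_s\|\leq1$, the entries of $Y^i_sE_i$ are valid queries. The answers then have entries in $[-3,3]$, so $\|O_{s,a}\|\leq6$. Induction gives $\|Y^i_s\|\leq1$ for all $s$. In particular $\mu_i$ is a valid message.

By~\eqref{e:game}, $O_{s,a}$ is $\theta_aY^i_sE_i$ plus common noise plus residuals. The recursion therefore reads
\[
Y^i=V+\theta(z)Y^iE_i+\Xi_i.
\]
Here $V$ collects the constant term $I$ and the common noise, and $\|V_s\|\leq1$. The residual part $\Xi_i$ has no constant term, and its coefficients have norm at most $\xi$. By~\eqref{e:nil}, the claimed factorization holds with $J_i=I+V^{-1}\Xi_i$.

The coefficients of $J_i-I$ have norm at most $2^d\xi$. Those of $\Delta_i=(F^i-(Y^i)^{-1})Y^i$ have norm at most $2d\xi$. Neither has a constant term. The bounds follow from $\xi\Lambda^{2d}=\Lambda^{-d}$, $d\geq4$ and $2d^2\leq d2^d\leq\Lambda^2$.
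\end{proof}

For a message $\mu=(j,F)$, define the common height $h(\mu)=\log\|FV\|_{\Lambda^2}/(2p\log\Lambda)$. It is nonnegative, since $FV$ has constant term $I$. The next lemma holds for all messages, including those of no seed.

\begin{lemma}\label{l:filter}
For every message $\mu$ and all seeds $i,j$:
\begin{enumerate}
\item $|h_i(\mu)-h(\mu)|\leq1$ and $h(\mu_j)\leq2$.
\item If $h(\mu)\leq D$, the least-squares vote $\hat\theta^i(\mu)$ is accurate for all seeds $i$ but at most one. If moreover $\mu=\mu_j$, it is accurate for every $i\neq j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F$ be the filter of $\mu$ and put $Z=FV$, so that $FY^i=ZJ_i(I+\theta(z)E_i)$. At radius $\Lambda^2$ the norms of $ZJ_i$ and $Z$ are within a factor $2$, and $|I\pm\theta(z)E_i|_{\Lambda^2}\leq1+\Lambda^{2p}/6$. Hence $\|FY^i\|_{\Lambda^2}$ and $\|Z\|_{\Lambda^2}$ are within a factor $\Lambda^{2p}$. Also $\|F^jY^j\|_{\Lambda^2}\leq2\sqrt2$, so $h_j(\mu_j)\leq1$. This proves the first item.

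In the rest of the proof, all norms of polynomials are at radius $\Lambda$. Call seed $i$ \emph{blind} if $\|ZE_i\|<\|Z\|/(2N)$. The second item follows from three claims.

\smallskip
\emph{At most one seed is blind.} The $2\times2$ matrix $\Sigma=\sum_s\Lambda^{2s}Z_s^\top Z_s$ is positive semidefinite with trace $\|Z\|^2$. If $v$ is a top unit eigenvector, then
\[
\|ZE_i\|^2=v_i^\top\Sigma v_i\geq\tfrac12\|Z\|^2\langle v,v_i\rangle^2.
\]
A blind seed thus has $|\langle v,v_i\rangle|<1/N\leq\sin\frac\pi{2N}$. The line through $v_i$ then makes an angle less than $\frac\pi{2N}$ with the line orthogonal to $v$. The lines of two distinct seeds are at least $\frac\pi N$ apart, so this happens at most once.

\smallskip
\emph{If $\mu=\mu_j$, no seed $i\neq j$ is blind.} Let $X=I-\theta(z)E_j$. Lemma~\ref{l:factor} gives $ZJ_j=(I+\Delta_j)X$, and so $\|Z-X\|\leq(\|Z\|+\|X\|)/\Lambda$. Consequently $\|Z\|\leq2\|X\|$ and $\|Z-X\|\leq3\|X\|/\Lambda$. As $\theta(z)$ has no constant term,
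\[
\|X\|^2=2+\|\theta(z)\|^2,\qquad\|XE_i\|^2=1+\langle v_j^\perp,v_i\rangle^2\|\theta(z)\|^2\geq\frac2{N^2}\|X\|^2.
\]
Therefore $\|ZE_i\|\geq(\sqrt2/N-3/\Lambda)\|X\|\geq\|X\|/N\geq\|Z\|/(2N)$.

\smallskip
\emph{If $h(\mu)\leq D$ and $i$ is not blind, then $\hat\theta^i(\mu)$ is accurate.} Let $\delta$ be the polynomial associated with $\theta-\hat\theta^i(\mu)$. By~\eqref{e:nil}, the least-squares objective equals $\|ZJ_i+\delta ZJ_iE_i\|$ at the minimizer and $\|ZJ_i\|$ at $\theta$. Hence
\begin{equation}\label{e:ls}
\|\delta ZJ_iE_i\|\leq2\|ZJ_i\|\leq4\|Z\|.
\end{equation}
To bound the left side from below, we must control the truncation modulo $z^{d+1}$. Let $Z^\flat$ be the part of $Z$ of degree at most $d-p$. The height bound says $\|Z\|_{\Lambda^2}\leq\Lambda^{d/2}$, so
\[
\|Z-Z^\flat\|\leq\Lambda^{-(d-p+1)}\Lambda^{d/2}\leq1/\Lambda\leq\|Z\|/\Lambda.
\]
It follows that $\|ZJ_i-Z^\flat\|\leq2\|Z\|/\Lambda$. The product $\delta Z^\flat E_i$ is not truncated, and we may apply~\eqref{e:mahler} to each of its entries:
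\[
\|\delta ZJ_iE_i\|\geq2^{-d}|\delta|\,\|Z^\flat E_i\|-\frac2\Lambda|\delta|\,\|Z\|\geq|\delta|\,\|Z\|\Big(\frac{2^{-d}}{2N}-\frac3\Lambda\Big)\geq\frac{2^{-d}}{4N}|\delta|\,\|Z\|.
\]
With~\eqref{e:ls} this gives $|\delta|\leq16N2^d$. Finally, $\|\theta-\hat\theta^i(\mu)\|_\infty\leq6p|\delta|/\Lambda\leq96pN2^d/\Lambda\leq\eps$.
\end{proof}

\subsection{Step 2: An Attack Publishes the Message}
Let $\alpha_{\ell,c}$ be defined like $\alpha^i_{\ell,c}$, with the common noise in place of the answers. Orthogonality of the rows of $\mathsf H$ gives
\begin{equation}\label{e:had}
\big\|\alpha^i_{\ell,c}-\alpha_{\ell,c}-\theta\,\mathbf 1_{c=\code_\ell(\mu_i)}\big\|_\infty\leq\xi,\qquad\sum_c\|\alpha_{\ell,c}\|^2\leq p,\qquad\sum_c\|\alpha^i_{\ell,c}\|^2\leq9p.
\end{equation}
Define the common score $\sigma(\mu)$ like $\sigma_i(\mu)$, with $\alpha$ in place of $\alpha^i$.

\begin{lemma}\label{l:score}
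For every seed $i$:
\begin{enumerate}
\item $|\sigma_i(\mu)-\sigma(\mu)|\leq1/(4D)$ for all $\mu\neq\mu_i$.
\item If the own vote of seed $i$ is inaccurate, then $\sigma(\mu_i)\geq1/2$.
\item $|\mathcal L_i|\leq L$, and $\mathcal L_i$ can be computed in time $(bn_0)^{O(1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The codewords of $\mu$ and $\mu_i$ agree in at most $M/b$ blocks. In every other block, the terms of the two scores differ by at most $2\xi/\eps$. Since $1/b+2\xi/\eps\leq1/(4D)$, the first item follows.

If the own vote is inaccurate, at least half of the blocks have $\|\alpha^i_{\ell,\code_\ell(\mu_i)}-\theta\|_\infty>\eps$. By~\eqref{e:had}, these blocks have $\|\alpha_{\ell,\code_\ell(\mu_i)}\|_\infty\geq\eps/2$. This gives the second item.

For the third, let $S_\ell=\{c:\|\alpha^i_{\ell,c}\|_\infty\geq\eps/16\}$. By~\eqref{e:had}, $|S_\ell|\leq n_0$. A block with $\code_\ell(\mu)\notin S_\ell$ has a term below $1/8$ in $\sigma_i(\mu)$. So each $\mu\in\mathcal L_i$ has $\code_\ell(\mu)\in S_\ell$ in at least $M/8$ blocks. It remains to compute the list of Lemma~\ref{l:code} and test the score of each of its members.
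\end{proof}

\subsection{Construction of the Code}\label{s:code}
We use the following case of the extractor theorem of Guruswami, Umans and Vadhan~\cite{guv}. For positive integers $2a\leq n'$, there is a polynomial-time map $\Ext:\{0,1\}^{n'}\times\{0,1\}^{O(\log n')}\to\{0,1\}^a$ with this property. If the first argument is uniform on a set of size at least $4^a$, and the second is uniform and independent of it, then the output is within total variation distance $1/64$ of uniform.

\begin{proof}[Proof of Lemma~\ref{l:code}]
Fix a power of two $\Gamma=b^{O(1)}$ such that, after padding, the second argument of $\Ext$ ranges over $[\Gamma]$ whenever $n'\leq b^2$. Let $\beta$ be the power of two in $[b,2b)$. Put $Q=\beta^4$ and $a=\lceil\log_2(64\Gamma n_0)\rceil$, and let $t$ be the least integer with $\beta^t>Q4^a$. For large $b$ we have $a\leq2b$ and $t\leq b$, and $n'=t\log_2Q$ lies in $[2a,b^2]$. Also $Q^t=(\beta^t)^4=(bn_0)^{O(1)}$.

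Fix an irreducible $\Psi\in\FF_Q[X]$ of degree $b$. Regard a $b$-bit string as a polynomial $f\in\FF_Q[X]$ of degree less than $b$, and let $f_j=f^{\beta^j}\bmod\Psi$. The positions of the code are the pairs $(x,g)\in\FF_Q\times[\Gamma]$, and
\[
\code_{(x,g)}(f)=\big(f(x),\ \Ext(\mathrm{PV}(f,x),g)\big),\qquad\mathrm{PV}(f,x)=(f_0(x),\dots,f_{t-1}(x)).
\]
Thus $M=Q\Gamma$ and $q=Q2^a$ have the required sizes. Distinct polynomials agree at fewer than $b\leq Q/b$ points, which proves the first item.

For the second, let $S_x\subseteq\{0,1\}^a$ collect the second components of all the sets $S_{(x,g)}$, $g\in[\Gamma]$. It has density at most $1/64$. Let $\mathcal X_x$ be the set of $y\in\FF_Q^t$ such that $\Ext(y,g)\in S_x$ for at least $\Gamma/16$ values of $g$. Since $1/16>2/64$, the extractor property gives $|\mathcal X_x|<4^a$. If the codeword of $f$ meets the given sets in $M/8$ positions, then by averaging $\mathrm{PV}(f,x)\in\mathcal X_x$ for at least $Q/16$ values of $x$.

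The sets $\mathcal X_x$ have fewer than $\beta^t$ points in total. So some nonzero polynomial $\Pi$ over $\FF_Q$, in $t$ variables and with individual degrees less than $\beta$, vanishes on all of them. For $f$ as above, $\Pi(f_0(X),\dots,f_{t-1}(X))$ has at least $Q/16$ roots and degree less than $t\beta b\leq\beta^3\leq Q/16$. It is therefore zero. Hence, in the field $\FF_Q[X]/\Psi$, the element $f$ is a root of the univariate polynomial $\Pi(Z,Z^\beta,\dots,Z^{\beta^{t-1}})$. This polynomial is nonzero and has degree less than $L:=\beta^t$.

The sets $\mathcal X_x$ are found by enumeration and $\Pi$ by linear algebra. In characteristic two, irreducible polynomials and roots can be found in deterministic polynomial time~\cite{shoup,berlekamp}.
\end{proof}

\section{A Single Coin Flip}\label{s:one}
The first item of Theorem~\ref{t:main} is vacuous for $N=2$. The number of exceptions can be reduced to one by making longer queries of the same kind and changing the decoder. We make no claim of efficiency here.

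\begin{theorem}\label{t:one}
There is an absolute constant $c_1>0$ such that, for all $N\geq2$ and $U\geq U_0$, some $N$-seed algorithm of amplitude $U$ has the following property. On every instance satisfying Assumptions~\ref{a:first} and~\ref{a:last}, all seeds but at most one have $\regret=\tO(T^{1-c_1})$.
\end{theorem}

Make the queries of Algorithm~\ref{alg:id} with $D=\max\{b_0,\lfloor16p/\eps^2\rfloor+1\}$, and with the other parameters given by~\eqref{e:par}. A \emph{scenario} specifies $\theta$, the common noise, and the residuals of all seeds. The \emph{view} of a seed is its sequence of answers. A \emph{chain of length $g$} consists of scenarios $\mathcal S_0,\dots,\mathcal S_g$, with parameters $\theta^0,\dots,\theta^g$, and seeds $i_1,\dots,i_g$, subject to three conditions: consecutive seeds differ, seed $i_l$ has the same view in $\mathcal S_{l-1}$ and $\mathcal S_l$, and $\|\theta^l-\theta^{l-1}\|_\infty>\eps$.

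\begin{proof}[Proof of Theorem~\ref{t:one}]
Let $g_i(\mathcal S)$ be the greatest length of a chain that starts at $\mathcal S$ and does not begin with seed $i$, where length zero is allowed. By Lemma~\ref{l:chain}, $g_i(\mathcal S)<D$. Among the scenarios consistent with its view, seed $i$ selects one that maximizes $g_i$, and outputs its parameter.

Suppose seed $i$ is inaccurate in scenario $\mathcal S$, having selected $\mathcal S'$. Then $g_i(\mathcal S')\geq g_i(\mathcal S)$. Prepending the step from $\mathcal S$ to $\mathcal S'$ gives a chain from $\mathcal S$ that begins with $i$ and is longer than $g_i(\mathcal S)$. So $g_j(\mathcal S)>g_i(\mathcal S)$ for every $j\neq i$. At most one seed can have this property.

Use this output in Phase~1 of Algorithm~\ref{alg:main}. Both $\tau$ and the number of queries are $\tO(\eps^{-O(1)})$. Taking $\eps=T^{-c_1}$ with $c_1$ small enough, the claim follows from~\eqref{e:regret}.
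\end{proof}

\begin{lemma}\label{l:chain}
There is no chain of length $D$.
\end{lemma}
\begin{proof}
Suppose there is one. Let $Y^{(l)}$ and $\mu^{(l)}$ be the record and the message of seed $i_l$, which are the same in $\mathcal S_{l-1}$ and $\mathcal S_l$. Write $E^{(l)}=E_{i_l}$ and $\delta_l=\theta^{l-1}(z)-\theta^l(z)$.

\smallskip
\emph{The messages are distinct.} Suppose $\mu^{(l)}=\mu^{(l')}$ with $l<l'$. Then $i_l=i_{l'}=:i$, so $l'\geq l+2$. The inverses of the two records have the same rounding, which gives $|(Y^{(l)})^{-1}Y^{(l')}-I|_1\leq4d(d+1)\xi$. For $l\leq j<l'$, Lemma~\ref{l:factor} applied in $\mathcal S_j$ gives
\[
(Y^{(j)})^{-1}Y^{(j+1)}=(I-\theta^j(z)E^{(j)})\,J^{(j)}\,(I+\theta^j(z)E^{(j+1)}),\qquad|J^{(j)}-I|_1\leq4d2^d\xi.
\]
Multiply these identities. Each outer factor has $|\cdot|_1\leq7/6$, so replacing every $J^{(j)}$ by $I$ changes the product by at most $2^D\cdot8Dd2^d\xi$. We merge adjacent factors using~\eqref{e:nil}, and move the first and last factors to the other side. The result is
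\[
\big|\Phi-I-(\theta^l(z)-\theta^{l'-1}(z))E_i\big|_1\leq\Lambda^4\xi,\qquad\text{where }\Phi=\prod_{l<j<l'}(I+\delta_jE^{(j)}).
\]
The product $\Phi$ has degree at most $pD\leq d$, so it is not truncated. Since $E_iv_i=0$ and $v_i^\perp$ is orthogonal to $v_i$, every complex $z$ of modulus $\Lambda$ satisfies
\begin{equation}\label{e:small}
|(v_i^\perp)^\top\Phi(z)v_i|\leq\Lambda^{d+4}\xi<1/N.
\end{equation}

For scalar polynomials, $\|\cdot\|_\Lambda$ is the root mean square on this circle. By~\eqref{e:mahler}, the circle contains a point $z_0$ with $\prod_j|\delta_j(z_0)|\geq2^{-d}\prod_j|\delta_j|_\Lambda$. As $|\delta_j(z_0)|\leq|\delta_j|_\Lambda$ for every $j$, each factor obeys
\[
|\delta_j(z_0)|\geq2^{-d}|\delta_j|_\Lambda\geq2^{-d}\Lambda\eps/(6p)\geq2N^2.
\]
Say that $x\in\mathbb C^2$ has \emph{type $j$} if $\|x\|\geq1$ and $|(v_{j'}^\perp)^\top x|\geq\|x\|/N$ for all seeds $j'\neq j$. The vector $v_i$ has type $i$. Let $x$ have a type other than $j$, and let $\delta$ be a complex number with $|\delta|\geq2N^2$. Then $x'=(I+\delta E_j)x=x+av_j$ with $|a|\geq2N\|x\|$. So $\|x'\|\geq\|x\|$, and for $j'\neq j$,
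\[
|(v_{j'}^\perp)^\top x'|\geq2|a|/N-\|x\|\geq(|a|+\|x\|)/N\geq\|x'\|/N.
\]
Thus $x'$ has type $j$. Applying the factors of $\Phi(z_0)$ from right to left shows that $\Phi(z_0)v_i$ has type $i_{l+1}\neq i$. This contradicts~\eqref{e:small}.

\smallskip
\emph{Distinct messages require too much noise.} Since $b>D^2$, Lemma~\ref{l:code} gives a block $\ell$ in which the $D$ rows $\code_\ell(\mu^{(l)})$ are distinct. Seed $i_l$ has the same view in $\mathcal S_{l-1}$ and $\mathcal S_l$. By~\eqref{e:had}, for every row $c$,
\[
\big\|\alpha_{\ell,c}(\mathcal S_l)-\alpha_{\ell,c}(\mathcal S_{l-1})-(\theta^{l-1}-\theta^l)\mathbf 1_{c=\code_\ell(\mu^{(l)})}\big\|_\infty\leq2\xi.
\]
Summing over $l$, we find $D$ rows with $\|\alpha_{\ell,c}(\mathcal S_D)-\alpha_{\ell,c}(\mathcal S_0)\|_\infty\geq\eps-2D\xi\geq\eps/2$. The second part of~\eqref{e:had} then gives $D\eps^2/4\leq4p$, contrary to the choice of $D$.
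\end{proof}

\section{Lower Bounds}
The first bound shows that one exceptional seed is unavoidable, and that the term $T/(NU)$ in Theorem~\ref{t:main} has the right order.

\begin{theorem}\label{t:lower}
Let $m=n=2$, $k=1$, $\kappa=4$, $\gamma=1/2$, $W=2$, $G=3$ and $T\geq3$. For every $N$-seed algorithm of amplitude $U\geq1$, there is an instance on which all seeds have nonnegative regret and one seed has regret at least $(T-2)/(2U)$. The expected regret on this instance is at least $(T-2)/(2NU)$.
\end{theorem}
\begin{proof}
Let $A=0$ and $\KK=0$. Write $\bar x,\bar u$ for the first coordinates of the state and the control. The costs are
\[
c_1=\bar x-\bar u+|\bar u|,\qquad c_t=\bar x-\bar u+(|\bar u|-1)_+\quad(1<t<T),\qquad c_T=\bar x.
\]
Run seed $1$ with $B=I$ and $w_t=(0,1)^\top$, and let $a_t\in[-U,U]$ be its value of $\bar u_t$. Put $\delta=1/(2U)$, and choose $\chi\in\{\pm1\}$ with $\chi\sum_{1<t<T}a_t\geq0$. The hard instance has
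\[
B=\mathrm{diag}(1+\chi\delta,1),\qquad w_t=(-\chi\delta a_t,1)^\top.
\]
Both instances satisfy the assumptions. By induction, seed $1$ sees the same states in both, so it again plays $\bar u_t=a_t$.

In the hard instance, $\bar x_{t+1}-\bar u_t=\chi\delta(\bar u_t-a_t)$ for any controller. Consider $K=\left(\begin{smallmatrix}0&\chi\\0&0\end{smallmatrix}\right)$. It belongs to $\mathcal K$, as certified by $Q=\mathrm{diag}(3,1)$. It plays $\bar u_1=0$ and $\bar u_t=-\chi$ for $t\geq2$. Comparing with $K$, every controller has
\[
\regret\geq\big(\chi\delta\bar u_1+|\bar u_1|\big)+\sum_{1<t<T}\Big(\delta(1+\chi\bar u_t)+(|\bar u_t|-1)_+\Big).
\]
Each bracket is nonnegative. For seed $1$, the sum is at least $\delta(T-2)$ by the choice of $\chi$.
\end{proof}

So for constant $U$ and failure probability $\delta$, at least $\lceil\log_2(1/\delta)\rceil$ flips are needed for sublinear regret. By Theorem~\ref{t:one} this many suffice, and by Theorem~\ref{t:main} one more gives regret $\tO(T^{2/3})$ efficiently.

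The second bound shows that the feedback in Algorithm~\ref{alg:id} is necessary. It covers the exploration scheme of~\cite{hks} with any pseudorandom generator and any estimator.

\begin{theorem}\label{t:open}
Consider the scalar system $x_{t+1}=Bu_t+w_t$. Suppose each seed $i\in[N]$ plays a sequence $u^i\in[-1,1]^T$ fixed in advance, and then estimates $B$ by a measurable function of the states. There are $B\in[1/2,3/2]$ and $w\in[-1,1]^T$ for which at least half of the seeds err by more than $(128N\log(8T))^{-1/2}$.
\end{theorem}
\begin{proof}
Let $\Delta=(2N\log(8T))^{-1/2}\leq1/2$. Draw $\theta,a_1,\dots,a_N$ independently and uniformly from $[-\Delta,\Delta]$. Set $B=1+\theta$ and $w=\sum_ja_ju^j$. The states of seed $i$ depend only on $(a_j)_{j\neq i}$ and on $\theta+a_i$. For fixed $(a_j)_{j\neq i}$, the pairs $(\theta,a_i)$ at which its error is at most $\Delta/8$ therefore have area at most $4\Delta\cdot\Delta/4$, out of a total of $4\Delta^2$. So the expected fraction of seeds with a larger error is at least $3/4$. By Hoeffding's inequality, $\|w\|_\infty>1$ with probability at most $2Te^{-1/(2N\Delta^2)}=1/4$. Hence the fraction is at least $1/2$ for some draw with $\|w\|_\infty\leq1$.
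\end{proof}

With such signals, accuracy $T^{-1/3}$ with probability $3/4$ takes $\frac23\log_2T-O(\log\log T)$ random bits, even if all $T$ rounds are spent exploring. Algorithm~\ref{alg:id} reaches it with three bits in $\tO(T^{2/3})$ rounds.

\section{Conclusions}
A learner with bounded controls needs randomness to control an unknown system against an oblivious adversary, but the amount depends only on the desired confidence. Two questions remain. We do not know whether one exceptional seed, rather than two, is compatible with the rate $T^{2/3}$ or with polynomial running time. Our algorithm also has large polynomial factors and reads the state to polylogarithmically many bits, and it would be useful to know whether coarser measurements suffice.

\end{document}
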